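# Return Times, Resets, and the Cost of Estimating Discounted Values in Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The loop estimator of Dai and Walter estimates the discounted value of a state $s$ from a single sample path, at a rate governed by the maximal expected hitting time $\tau_s$. We determine how far this dependence can be relaxed. For every law of the return time to $s$, every discount factor, every number of steps and every number of resets, we characterize the minimax failure probability up to universal constants. We also obtain the sample complexity jointly in $\tau_s$ and the expected recurrence time $\rho_s$. If only $\rho_s$ is bounded, failure probability $\delta$ costs a factor $1/\delta$ on one path, and $K\delta^{-1/K}$ on $K\le\log(1/\delta)$ paths of adaptively chosen lengths. The loop estimator attains these worst-case rates. On a particular return law, however, it can need $2^{\Omega(1/\delta)}$ steps where $O(\log(1/\delta))$ suffice. A median of loop estimators competes with the best estimator for every return law, losing a factor $\log(1/\delta)$ in failure probability, and this loss is unavoidable.

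## 1 Introduction

Evaluating a policy in reinforcement learning amounts to estimating values in a Markov reward process (MRP). When the data form a single sample path, the learner gets a fresh sample at a state $s$ only when the chain comes back to it. Dai and Walter (2021) build an estimator on these returns. Their *loop estimator* splits the path at its visits to $s$, and its guarantee does not depend on the number of states. With rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$, they show that $\widetilde O(H^2\tau_s/\varepsilon^2)$ steps give error $\varepsilon H$.

The parameter $\tau_s$ is a maximum over all starting states, so one rarely entered trap can make it arbitrarily large. The mean length $\rho_s$ of a loop may be far smaller. Dai and Walter give two examples in support of using $\tau_s$: return times need not concentrate exponentially at scale $\rho_s$, and transient states do not admit consistent estimation. The examples leave open what is achievable when $\tau_s$ is large or infinite, and how much a few resets would help.

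We answer both questions by reducing estimation, in both directions, to a game without rewards whose player tries to start many loops. The number of loops is random and depends on the data and on the learner. The failure probability may also decay only polynomially, so the usual Hellinger bound, which squares it, gives the wrong exponent. We handle both difficulties with a comparison lemma that is applied one loop at a time.

We first define the game (Section 3), then state the results (Section 4) and evaluate them on examples (Section 5). Our contributions are as follows.

- We give matching lower and upper bounds for every return law and every reset budget (Theorem 4.2).
- We find the tradeoff among $\rho_s$, $\tau_s$, confidence and resets (Theorem 4.3).
- We show that the loop estimator can be very far from optimal for a given return law (Theorem 4.4), and we determine the price of not knowing that law (Theorem 4.5).

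All proofs are in Appendix A.

## 2 Related works

Lower bounds for policy evaluation are well developed for generative models. They include instance-dependent bounds (Pananjady and Wainwright 2019) and bounds of order $t_{\rm mix}H^2$ under uniform mixing (Wang, Blanchet, and Glynn 2023). For a single path, Mou et al. (2021) and Duan and Wainwright (2022) give variance-dependent bounds for mixing chains. Peng (2026) isolates an additional cost of reaching rarely visited states. The hitting-time case of Theorem 4.3 has the form these results suggest. Our main concern is the regime with no useful bound on mixing or hitting.

The closest work on resets is that of Metelli, Mutti, and Restelli (2023). They allow unlimited adaptive resets, obtain nearly matching bounds in terms of the spectral gap, and show that resets are necessary without mixing. We know of no earlier bound that quantifies the effect of a finite reset budget on this problem. Our game is a budgeted version of the restart problem for Las Vegas algorithms (Luby, Sinclair, and Zuckerman 1993; Alt et al. 1996), where restarts are known to turn polynomial tails into exponential ones.

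Several of our tools are borrowed. Geometric horizons and regenerative estimates of discounted values go back to Derman (1970) and Fox and Glynn (1989). Lee, Ozdaglar, and Shah (2013) truncate long loops when estimating stationary probabilities. Dang et al. (2023) characterize mean estimation from a fixed number of independent samples for every distribution. Our perturbation is a version of their clipped linear tilt, and our analysis of the median parallels theirs. Theorems 4.4 and 4.5 are related to the poor deviations of the sample mean (Catoni 2012) and to the impossibility of being optimal at all confidence levels at once (Devroye et al. 2016).

## 3 Preliminaries

### 3.1 Markov reward processes and loops

An MRP is a Markov chain $(X_t)$ on a countable state space with conditionally independent rewards $R_t\sim r(X_t)$ in $[0,1]$. We fix $X_0=s$ and $\gamma\in[0,1)$, and estimate the normalized value
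$$u:=\frac{v(s)}H=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_t\in[0,1].$$

Let $I:=\inf\{t>0:X_t=s\}$. Its law $F$ on $\{1,2,\dots,\infty\}$ is the *return law*. We write $\rho_s:=\mathbb EI$ and $\tau_s:=\sup_x\mathbb E[I\mid X_0=x]$.

A *loop* is a segment from $s$ to the next visit to $s$, and the *age* is the time since the current loop began. We generate paths from an i.i.d. sequence of loops with lengths $I_1,I_2,\dots$, and put $S_n:=I_1+\dots+I_n$. For one loop define
$$G:=\sum_{t<I}\gamma^tR_t,\qquad D:=\sum_{t<I}\gamma^t,\qquad \mu:=\mathbb ED\ge1.$$
The strong Markov property gives the loop Bellman equation $v(s)=\mathbb EG+\mathbb E[\gamma^I]v(s)$ of Dai and Walter, with $\gamma^\infty=0$. Equivalently, $\mathbb EG=u\mu$. In our normalization, their loop estimator is $\sum_iG_i/\sum_iD_i$, summed over completed loops.

Let $\zeta$ be an independent horizon with $\mathbb P(\zeta>t)=\gamma^t$. Put $L:=\min\{I,\zeta\}$ and $Y:=\sum_{t<L}R_t$. Averaging $Y$ and $L$ over $\zeta$ gives $G$ and $D$, so
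$$\mathbb EL=\mu,\qquad \mathbb EY=u\mu. \tag{1}$$

### 3.2 Problem statement

A learner starts at $s$ and takes at most $T$ steps, each revealing a reward and the next state. It may reset the chain to $s$ at most $K-1$ times, adaptively and at no cost in steps. Thus $K=1$ is the single-path setting. The learner may be randomized and use unlimited memory.

**Definition 3.1 (Minimax failure probability).** For a class $\mathcal M$ of MRPs, let
$$\mathcal R_{\mathcal M}(\varepsilon,T,K):=\inf_{\text{learners}}\ \sup_{\mathcal M}\ \mathbb P(|\hat u-u|>\varepsilon).$$
We write $\mathcal R_F$ when $\mathcal M$ consists of all MRPs with return law $F$.

### 3.3 Information per loop and the restart game

**Definition 3.2 (Information per loop).** For $\varepsilon\in(0,1]$, let
$$\psi(\varepsilon):=\min\{\mathbb E\theta^2:\ \theta\text{ a random variable in }[0,1],\ \mathbb E[\theta L]\ge\varepsilon\mu\}.$$

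Informally, biasing the rewards of a loop by $\theta$ moves $u$ by $\mathbb E[\theta L]/\mu$ and reveals information of order $\mathbb E\theta^2$.

**Definition 3.3 (Restart game).** A position $(t,j)$ records the steps and paths that remain. The game ends when $t=0$ or $j=0$. Otherwise the player picks a cutoff $a\in\{1,\dots,t\}$, and a fresh $I\sim F$ is drawn. If $I\le a$, the next position is $(t-I,j)$. If $I>a$, the loop is *cut* and the next position is $(t-a,j-1)$. With $N$ the number of loops started, define for $q>0$
$$\Phi_q(t,j):=\min_{\text{strategies}}\mathbb E(1+q)^{-N}.$$

**Remark 3.1.** With one path, cutting early never helps. Hence $\Phi_q(T,1)=\mathbb E(1+q)^{-N}$, where $N=\min\{n:S_n\ge T\}$ is the number of visits to $s$ before time $T$.

## 4 Main results

### 4.1 Bounds for every return law

The following lemma links the game to products of weights, which may depend on the loop lengths.

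**Lemma 4.1 (Comparison).** *Let $\Phi$ be the value of $\Phi_q$ at a nonterminal position and $\Phi'$ its value at the next position. Let $w$ be a random variable and $c>0$.*

*(a) If the cutoff is optimal, $0\le w\le c$ and $\mathbb Ew\le1-cq$, then $\mathbb E[w\Phi']\le\Phi$.*

*(b) If the cutoff is any random variable independent of $I$, $w\ge c$ and $\mathbb Ew\ge1-cq$, then $\mathbb E[w\Phi']\ge\Phi$.*

We apply (a) to the exponential of the estimation error, and (b) to the harmonic mean of two likelihood ratios.

**Theorem 4.2 (Minimax failure probability).** *For any $F$, $\gamma\in[0,1)$, $\varepsilon\in(0,1]$ and integers $T,K\ge1$, put $\psi=\psi(\varepsilon)$ and*
$$\Delta:=\max\{\Phi_\psi(T,K),\ e^{-\psi T/\mu}\}.$$
*Then*
$$\mathcal R_F(\varepsilon/25,\,T,\,K)\ \ge\ \Delta/4,\qquad \mathcal R_F(12\varepsilon,\,3T,\,K)\ \le\ 4\Delta .$$
*The lower bound is witnessed by two MRPs with $\tau_s\le2\sup_t\mathbb E[I-t\mid I>t]$. They are finite and irreducible if $I$ is bounded.*

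The first term of $\Delta$ is the risk of seeing too few loops. The second is the risk of following them for too short a time.

### 4.2 Recurrence time, hitting time and resets

Let $T^*$ be the least $T$ with $\mathcal R_{\mathcal M}(\varepsilon,T,K)\le\delta$, where $\mathcal M$ is the class of MRPs with $\rho_s\le\rho$ and $\tau_s\le\tau$. We write $\asymp$ and $\gtrsim$ for relations that hold up to universal constants.

**Theorem 4.3 (Sample complexity).** *There are universal constants $c_0,c,C>0$ such that the following holds. Let $\varepsilon,\delta\le c_0$ and $4\le\rho\le\tau\le\infty$, with $\rho$ finite. Put*
$$\ell:=\log\frac1\delta,\qquad m:=\frac{\min\{\rho H,\tau\}}{\varepsilon^2},\qquad k:=\min\{K,\lceil\ell\rceil\}.$$

*(a) If $K\le c\ell/\varepsilon^2$, a range that includes all $K\le\lceil\ell\rceil$, then*
$$T^*\asymp k\,(m+\tau)\log\Big(1+\frac m{m+\tau}\,\delta^{-1/k}\Big). \tag{2}$$
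*For $\tau=\infty$ this reads $T^*\asymp k\,\delta^{-1/k}\rho H/\varepsilon^2$. The rate is attained by the loop estimator pooled over $k$ paths of equal length.*

*(b) If $K\ge C\ell/\varepsilon^2$, then $T^*\asymp\min\{H,\tau\}\,\ell/\varepsilon^2$.*

*The lower bounds hold already for finite irreducible MRPs.*

**Remark 4.1.** On one path, (2) is always $O(\tau\ell/\varepsilon^2)$, which saves a factor $H^2$ over the bound of Dai and Walter. It is also $O(\rho H/(\varepsilon^2\delta))$. So $\tau$ can be removed altogether, but then every estimator pays $1/\delta$. One reset lowers this to $\delta^{-1/2}$, and $\ell$ resets lower it to $\ell$. Further resets gain only a constant factor until there are order $\ell/\varepsilon^2$ of them.

### 4.3 Unknown return laws

The learner in Theorem 4.2 knows $F$. The loop estimator does not use $F$, and it can be much worse on an individual law.

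**Theorem 4.4 (A hard law for the loop estimator).** *Let $\varepsilon\le1/32$, $\delta\le2^{-11}$, $J=\lfloor2^{-11}/\delta\rfloor$ and $H=2^J$. There is a law $F$ with mean at most $2$ such that:*

*(a) $\mathcal R_F(\varepsilon,T,1)\le\delta$ for all $T\ge2^{10}\lceil2\varepsilon^{-2}\log(4/\delta)\rceil$.*

*(b) On a finite irreducible MRP with return law $F$, the loop estimator errs by more than $\varepsilon$ with probability at least $2\delta$, for every $T$ with $1/\varepsilon\le T\le2^J$.*

To repair this, deal the completed loops cyclically into $\lceil4\log(1/\delta)\rceil$ groups and output the median of their loop estimates. This *median loop estimator* needs only $\gamma$ and $\delta$, and stores $O(\log(1/\delta))$ numbers.

**Theorem 4.5 (Price of adaptation).** *Let $\delta\le1/e$.*

*(a) Suppose $\mathcal R_F(\varepsilon,T,1)\le\delta$. On every MRP with return law $F$, the median loop estimator run for $60T$ steps has error $O(\varepsilon)$, except with probability $O(\delta\log(1/\delta))$.*

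*(b) For every $\varepsilon\le1/10$ there are $\gamma$ and $T$ with the following property. For every $T'$ there are two finite irreducible MRPs whose return laws both satisfy $\mathcal R_F(\varepsilon,T,1)\le\delta$, such that any estimator using one path of length $T'$ errs on one of them by more than $1/12$ with probability at least*
$$\frac{\varepsilon^2}{2400\log(4/\varepsilon)}\;\delta\log\frac1\delta .$$

Taking $\varepsilon$ to be a small constant in (b) shows that the logarithm in (a) is necessary. It remains necessary if we allow any constant loss in accuracy and any increase in path length.

## 5 Examples

Let $\nu$ be independent of the loops, with $\mathbb P(\nu\ge n)=(1+q)^{-n}$ and hence mean $1/q$. By Remark 3.1, $\Phi_q(T,1)=\mathbb P(S_\nu\ge T)$. Considering a single long loop, and applying Markov's inequality to $\sum_{i\le\nu}\min\{I_i,T\}$, we get
$$\frac{\mathbb P(I\ge T)}{q+\mathbb P(I\ge T)}\ \le\ \Phi_q(T,1)\ \le\ \frac{\mathbb E\min\{I,T\}}{qT}. \tag{3}$$

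**Transient states.** Let $p=\mathbb P(I=\infty)$. As $T\to\infty$, $N$ increases to the index of the first infinite loop, so $\Delta\to p/(\psi+p)$ on one path. This quantifies the transient example of Dai and Walter. It also shows that, on countable state spaces, recurrence is the exact condition on $F$ for consistency. Positive recurrence is not needed.

**Null recurrent states.** For simple random walk, $\mathbb P(I>t)$ is of order $(t+1)^{-1/2}$ on $\mathbb Z$ and $1/\log(t+2)$ on $\mathbb Z^2$ (Spitzer 1976). Let $H\ge2$, and let $\varepsilon,\delta$ be small. In both cases $\mu\asymp H\,\mathbb P(I\ge H)$ and $\psi\asymp\varepsilon^2\,\mathbb P(I\ge H)$. The lower bound on $\psi$ is in (4) below, and the upper bound takes $\theta$ proportional to $\mathbf 1[L\ge H]$. By (3) and Theorem 4.2, the single-path sample complexities over all MRPs with these return laws are, respectively,
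$$\Theta\Big(\frac H{\varepsilon^4\delta^2}\Big)\qquad\text{and}\qquad\exp\Theta\Big(\frac{\log H}{\varepsilon^2\delta}\Big).$$

## 6 Discussions

Dai and Walter call their estimator semi-model-based, because the expected loop lengths determine only part of the model. Theorem 4.2 shows what the law of the loop length is worth: no guarantee that depends on the chain only through this law can improve on $\Delta$ beyond constants. Theorem 4.5 shows that knowing the law in advance is strictly better than learning it from the path.

Our hard instances record the age in the state, so they may have many states. This suits guarantees that do not depend on the size of the state space. Smaller risks may be possible for a given law when the number of states is restricted. We have also determined the price of adaptation only for one path, and its dependence on the number of resets remains open.

## References

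Alt, H.; Guibas, L.; Mehlhorn, K.; Karp, R.; and Wigderson, A. 1996. A method for obtaining randomized algorithms with small tail probabilities. *Algorithmica* 16.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Dai, F. Z.; and Walter, M. R. 2021. Loop estimator for discounted values in Markov reward processes. *AAAI*. arXiv:2002.06299.

Dang, T.; Lee, J. C. H.; Song, M.; and Valiant, P. 2023. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

Derman, C. 1970. *Finite State Markovian Decision Processes*. Academic Press.

Devroye, L.; Lerasle, M.; Lugosi, G.; and Oliveira, R. I. 2016. Sub-Gaussian mean estimators. *Annals of Statistics* 44.

Duan, Y.; and Wainwright, M. J. 2022. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.

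Fox, B. L.; and Glynn, P. W. 1989. Simulating discounted costs. *Management Science* 35.

Lee, C. E.; Ozdaglar, A.; and Shah, D. 2013. Approximating the stationary probability of a single state in a Markov chain. arXiv:1312.1986.

Luby, M.; Sinclair, A.; and Zuckerman, D. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47.

Metelli, A. M.; Mutti, M.; and Restelli, M. 2023. A tale of sampling and estimation in discounted reinforcement learning. *AISTATS*. arXiv:2304.05073.

Mou, W.; Pananjady, A.; Wainwright, M. J.; and Bartlett, P. L. 2021. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.

Pananjady, A.; and Wainwright, M. J. 2019. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749.

Peng, Y. 2026. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.

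Spitzer, F. 1976. *Principles of Random Walk*, 2nd edition. Springer.

Wang, S.; Blanchet, J.; and Glynn, P. 2023. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477.

## A Detailed proofs

### A.1 Proof of Lemma 4.1

A player with more steps or paths can imitate one with fewer, and starts at least as many loops. Hence $\Phi'\ge\Phi$ always. By dynamic programming, $\mathbb E\Phi'\ge(1+q)\Phi$ for every cutoff independent of $I$, with equality for an optimal cutoff. Now write
$$\mathbb E[w\Phi']=\Phi\,\mathbb Ew+\mathbb E[w(\Phi'-\Phi)].$$
The last term is at most $cq\Phi$ in (a) and at least $cq\Phi$ in (b). ∎

### A.2 Proof of Theorem 4.2

**The optimal bias.** The function $\lambda\mapsto\mathbb E[L\min\{1,L/\lambda\}]$ is continuous, equals $\mu$ at $\lambda=1$, and tends to $0$. Choose $\lambda\ge1$ where it equals $\varepsilon\mu$, and put $\theta:=\min\{1,L/\lambda\}$. This $\theta$ minimizes $\theta^2-2\theta L/\lambda$ over $[0,1]$ pointwise, so it attains the minimum in Definition 3.2. We have
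$$\frac{\varepsilon^2\mu}{2H}\le\psi\le\frac{\varepsilon\mu}\lambda,\qquad \mathbb E(L-\lambda)_+\le\varepsilon\mu. \tag{4}$$
The first inequality follows from Cauchy–Schwarz and $\mathbb EL^2\le2\sum_{t\le t'}\mathbb P(L>t')\le2H\mu$. The others follow from $\theta^2\le\theta L/\lambda$ and $(L-\lambda)_+\le\theta L$.

Define the nonincreasing weights $c_t:=\min\{1,(\lambda-t)_+\}$. Then $\sum_{t<L}c_t=\min\{L,\lambda\}=\lambda\theta$.

**Lower bound: the instances.** Put $\vartheta(I):=\mathbb E[\theta\mid I]$. This function is nondecreasing, lies in $[0,1]$, and satisfies $\mathbb E\vartheta^2\le\psi$.

The numbers $p_t:=\mathbb P(L>t\mid I)=\gamma^t\mathbf 1[I>t]$ satisfy $p_{t+j}\le p_tp_j$. Therefore
$$\lambda\,\mathbb E[\theta L\mid I]=\sum_{t,t'}c_tp_{\max\{t,t'\}}\le\sum_{t,j\ge0}(c_t+c_{t+j})p_{t+j}\le\sum_{t,j\ge0}(c_t+c_j)p_tp_j=2\lambda\,\vartheta(I)\,\mathbb E[L\mid I].$$
Let $g_t:=\gamma^t\mathbb P(I>t)$, so that $\sum_tg_t=\mu$. Taking expectations above gives $\sum_tg_t\,\mathbb E[\vartheta\mid I>t]\ge\varepsilon\mu/2$.

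Let $t_0$ be the least integer with $\sum_{t\le t_0}g_t\ge\mu/2$. Then also $\sum_{t\ge t_0}g_t\ge\mu/2$. Since $\mathbb E[\vartheta\mid I>t]$ is nondecreasing in $t$,
$$\sum_{t\ge t_0}g_t\,\mathbb E[\vartheta\mid I>t]\ge\varepsilon\mu/4. \tag{5}$$

We generate a loop from a triple $(I,A,B)$ with $A,B\in\{\pm1\}$.

- At age $1\le t<I$, the state is $t$ if $t<t_0$, and $(t,B)$ otherwise.
- Rewards are $1/2$ at ages below $t_0$, and $(1+B)/2$ from age $t_0$ on.
- As an exception, if $t_0=0$ the reward at age $0$ is $(1+A)/2$.

Under a reference law $\mathbb P_0$, the three variables are independent, $I\sim F$, and the signs are fair. Under $\mathbb P_\pm$, the triple has density
$$f_\pm:=\Big(1\pm\tfrac13A\,\mathbb E\vartheta\Big)\Big(1\pm\tfrac13B\,\vartheta(I)\Big)$$
with respect to $\mathbb P_0$.

Each state determines the earlier states of its loop, and $A$ is independent of $(I,B)$. Hence $\mathbb P_\pm$ define MRPs on their reachable states, and both have return law $F$. They are finite and irreducible if $I$ is bounded. Conditioning on $B$ reweights $F$ by a factor in $[2/3,4/3]$, which gives the stated bound on $\tau_s$.

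By (1) and (5), their values satisfy $u_+\ge\frac12+\frac\varepsilon{24}$ and $u_-\le\frac12-\frac\varepsilon{24}$. No estimate is within $\varepsilon/25$ of both.

**Lower bound: the first term.** Condition on the learner's random seed. We may assume that it uses all $T$ steps and never resets while at $s$. Given the past and $(A,B)$, the observations in a loop are determined for as long as it lasts. The learner's behavior in that loop is therefore a cutoff depending only on the past and $(A,B)$. Under $\mathbb P_0$, this cutoff is conditionally independent of $I$. So the learner plays the restart game, and its number of loops $N\le T$ is a stopping time for the sequence of triples.

Let $\Lambda_n^\pm$ be the product of $f_\pm$ over the first $n$ loops, and let $M_n:=2/(1/\Lambda_n^++1/\Lambda_n^-)$. The two failure probabilities sum to at least
$$\mathbb E_0\min\{\Lambda_N^+,\Lambda_N^-\}\ge\tfrac12\,\mathbb E_0M_N. \tag{6}$$

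The ratio $w:=M_n/M_{n-1}$ satisfies $1/w=\pi/f_++(1-\pi)/f_-$, where $\pi\in[0,1]$ is determined by the past. Thus $w\ge4/9$. Averaging over the signs, and using $1/(1-x/9)\le1+x/8$ on $[0,1]$, gives
$$\mathbb E_0[1/w\mid\text{past}]=\frac1{1-(\mathbb E\vartheta)^2/9}\ \mathbb E\frac1{1-\vartheta^2/9}\le(1+\psi/8)^2\le e^{\psi/4}. \tag{7}$$
By Jensen's inequality, $\mathbb E_0[w\mid\text{past}]\ge1-\frac49\psi$. Lemma 4.1(b) now shows that $M_n$ times $\Phi_\psi$ of the current position is a submartingale. Since $\Phi_\psi=1$ at terminal positions, $\mathbb E_0M_N\ge\Phi_\psi(T,K)$.

**Lower bound: the second term.** Call a loop *informative* if its cutoff is at least $t_0$. The signs are invisible before age $t_0$, so this property is determined by the past. Drawing the other loops from $\mathbb P_0$ instead of $\mathbb P_\pm$ does not change the law of the observations. Hence (6) also holds for the process $M'$ built from informative loops only.

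An informative loop takes in expectation at least
$$\sum_{t<\max\{t_0,1\}}\mathbb P(I>t)\ \ge\ \tfrac12\sum_{t\le t_0}g_t\ \ge\ \mu/4$$
steps. So the expected number of informative loops under $\mathbb P_0$ is at most $4T/\mu$. By (7) and Jensen's inequality, each adds at least $-\psi/4$ to $\log M'$ in conditional expectation. Therefore
$$\mathbb E_0M'_N\ge\exp(\mathbb E_0\log M'_N)\ge e^{-\psi T/\mu}.$$
The two failure probabilities thus sum to at least $\Delta/2$ for every seed. This proves the lower bound.

**Upper bound.** We may assume $\varepsilon\le1/8$, since $u\in[0,1]$. We may also assume $\lambda\le T$, since otherwise (4) gives $4\Delta\ge4/e>1$.

The learner plays an optimal strategy for $\Phi_\psi(T,K)$. For each loop it draws a fresh $\zeta$ and records
$$\tilde L:=\sum_{t<L}c_t,\qquad\tilde Y:=\sum_{t<L}c_tR_t.$$
This requires the first $\lceil\tilde L\rceil\le T$ steps of the loop. If the game cuts the loop earlier, the learner takes the missing steps without charging them to the game, and then resets if it has not returned to $s$. It stops when the game ends or when $\sum_i\lceil\tilde L_i\rceil\ge T$, and outputs $\sum_i\tilde Y_i/\sum_i\tilde L_i$. It uses at most $3T$ steps and $K-1$ resets.

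Fix a sign and put
$$Z:=\frac{\pm(\tilde Y-u\tilde L)-8\varepsilon\tilde L}{2\lambda}.$$
Then $Z\le1/2$ and $|Z|\le\theta$. By (1) and (4), $|\mathbb E(\tilde Y-u\tilde L)|\le\varepsilon\mu$ and $\mathbb E\tilde L\ge7\mu/8$. Hence $\mathbb EZ\le-3\varepsilon\mu/\lambda\le-3\psi$. It follows that $e^Z\le2$ and
$$\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le1-2\psi.$$
So $W_n:=\exp\sum_{i\le n}Z_i$ is a supermartingale. By Lemma 4.1(a), so is $W_n$ times $\Phi_\psi$ of the current position.

An error above $12\varepsilon$ with the chosen sign forces $W>\exp(2\varepsilon\sum_i\tilde L_i/\lambda)$ when the learner stops. There are two cases.

- If the game has ended, then $W\Phi_\psi>1$. This has probability at most $\Phi_\psi(T,K)$.
- Otherwise $\sum_i\tilde L_i\ge T/2$, because each $\tilde L_i\ge1$. Then $W>e^{\varepsilon T/\lambda}\ge e^{\psi T/\mu}$, which has probability at most $e^{-\psi T/\mu}$.

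Summing over cases and signs gives $4\Delta$. ∎

### A.3 Proof of Theorem 4.3

Put $h:=\min\{H,\tau\}$ and $z:=\min\{\rho H,\tau\}=\varepsilon^2m$. Note that $h\le z\le\rho h$ and $z\ge4$.

**Upper bound in (a).** From any age in a loop, the expected remaining length is at most $\tau$, and the expected remaining contribution to $D$ is at most $h$. Expand a $p$-th power over ordered ages and repeatedly sum out the last one. This gives Kac's moment bounds
$$\mathbb ED^p\le p!\,\mu h^{p-1},\qquad\mathbb EI^p\le p!\,\rho_s\tau^{p-1}. \tag{8}$$
Also $\rho_s=\mu+\mathbb E(I-\zeta)_+\le\mu+\tau\,\mathbb P(I>\zeta)\le\mu(1+\tau/H)$. Together with $\mu\ge1$, this gives $\rho_sh/\mu\le2z$.

Fix a sign and let $Z:=\pm(G-uD)-\varepsilon D$. Then $\mathbb EZ=-\varepsilon\mu$, $Z\le D$ and $|Z|\le2D$. By (8), for $0\le x\le1/(4h)$,
$$\mathbb Ee^{xZ}\le1-x\varepsilon\mu+8x^2\mu h.$$
Consequently $w:=\exp(\varepsilon Z/(16h))$ satisfies $\mathbb Ew^2\le1$ and $\mathbb Ew\le1-\rho_s/(64m)$.

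Put $b:=1/(256(m+\tau))$ and $\phi(x):=(e^{bx}-1)/b$, with $\phi(x)=x$ if $\tau=\infty$. Since $D/h\le1+I/\tau$, (8) yields
$$\mathbb E[\max\{1,w\}\phi(I)]\le e^{1/16}\,\mathbb E[Ie^{I/(8\tau)}]\le e^{1/16}(8/7)^2\rho_s\le2\rho_s.$$
Therefore $\mathbb E[we^{bI}]=\mathbb Ew+b\,\mathbb E[w\phi(I)]\le1-\rho_s/(128m)$.

Consider a path of length $t$. Let $N$ be the index of its first incomplete loop, and put $W_n:=w_1\cdots w_n$. Then
$$\phi(t)\le\phi(S_N)=\sum_{n\le N}e^{bS_{n-1}}\phi(I_n).$$
For $n\le N$, we also have
$$W_{N-1}\le W_{n-1}\max\{1,w_n\}\,\sup_{j\ge n}\frac{W_j}{W_n}.$$
The supremum is independent of the first $n$ loops. Since $\mathbb Ew^2\le1$, Ville's inequality bounds its tail at $x$ by $x^{-2}$, so its mean is at most $2$. Combining these facts,
$$\phi(t)\,\mathbb EW_{N-1}\le4\rho_s\sum_{n\ge1}\Big(1-\frac{\rho_s}{128m}\Big)^{n-1}=512m.$$

Now pool $k$ independent paths of length $t$. If the estimator errs by more than $\varepsilon$, or no loop is complete, then the sum of $Z$ over completed loops is nonnegative for one of the signs. By Markov's inequality, this has probability at most $2(512m/\phi(t))^k$. That is at most $\delta$ once
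$$t\ge1024\,(m+\tau)\log\Big(1+\frac m{m+\tau}\delta^{-1/k}\Big).$$
This upper bound holds for every $K$.

**Upper bound in (b).** If $\tau\le H$, the bound just proved is $O(\tau\ell/\varepsilon^2)$. Otherwise use the classical estimator that runs $n=\lceil\varepsilon^{-2}\log(4/\delta)\rceil$ paths of independent lengths $\zeta_i$ and averages their last rewards. Each such reward has mean $u$, so Hoeffding's inequality gives failure probability at most $\delta/2$. For $T\ge8nH$, the lengths sum to more than $T$ with probability $\mathbb P(\mathrm{Bin}(T,1/H)<n)\le e^{-n}\le\delta/2$.

**Lower bounds.** Let $T=T^*$. Consider return laws with three types of loops.

- With probability $1/(4h)$, the loop is *long*, of length $\lceil z/4\rceil$.
- With probability $p$, it is a *trap*. Its length is a geometric variable of mean $y$, capped at $T+1$.
- Otherwise it has length $1$.

We take either $p=0$, or $p=z/(4hy)$ with $z\le y\le\tau/2$. In both cases $\mathbb EI\le\frac54+\frac5{16}\rho\le\rho$, and all mean residual lengths are at most $\tau/2$. So the hard instances of Theorem 4.2 are finite, irreducible and in $\mathcal M$.

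We have $\mu\le3/2$. Since $\mathbb E\min\{n,\zeta\}\ge\frac12\min\{n,H\}$ for integers $n\ge1$, we also have $\mathbb E[L;\text{long}]\ge1/32$. Taking $\theta=1200\varepsilon\,\mathbf 1[\text{long}]$ shows that $\psi(25\varepsilon)\le q:=(600\varepsilon)^2/h$. Theorem 4.2 gives
$$\Phi_q(T,K)\le4\delta. \tag{9}$$
We draw three consequences.

*First*, $N\le T$, so (9) gives $T\gtrsim h\ell/\varepsilon^2$ for every $K$. This proves (b).

*Second*, take $p=0$. Every long loop is cut or takes at least $z/4$ steps, so at most $K+4T/z$ long loops are started. Wald's identity gives $\mathbb EN\le4h(K+4T/z)$. By Jensen's inequality and (9),
$$\log\frac1{4\delta}\le4(600\varepsilon)^2(K+4T/z).$$
If $K\le c\ell/\varepsilon^2$ with $c$ small, this gives $T\gtrsim m\ell$. The right side of (2) is $O(m\ell)$ when $K\ge\ell$ or $m\ge\tau$, so those cases are proved.

*Third*, suppose $K<\ell$ and $m<\tau$. Take $y:=\min\{T/K,\tau/2\}$. By the second consequence $y\gtrsim m$, so $y\ge z$ when $c_0$ is small.

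Mark each loop independently with probability $q/(1+q)$. Then $\mathbb E(1+q)^{-N}$ is the probability that no marked loop is started. Generate the exits from traps by one independent sequence of coins of bias $1/y$, using one coin per step spent in a trap. Consider two independent events:

- the first $K$ loops that are marked or are traps are all unmarked traps;
- none of the first $T$ coins produces an exit.

When both occur, every trap that is entered is cut, so the game ends before a marked loop starts. This holds for every strategy. Hence
$$4\delta\ge\Phi_q(T,K)\ge\Big(\frac p{p+q}\Big)^Ke^{-2T/y}.$$
Since $q/p\asymp y/m$ and $y\gtrsim m$, there is a universal $C'$ with
$$\delta^{-1/K}\le C'\,\frac ym\,e^{2T/(Ky)}.$$

If $y=T/K$, this gives $T\gtrsim Km\delta^{-1/K}$, which dominates (2). If $y=\tau/2$, then $T/(K\tau)\ge1/2$, and
$$\log\Big(1+\frac m{m+\tau}\delta^{-1/K}\Big)\le\log(1+C')+\frac{4T}{K\tau}=O\Big(\frac T{K\tau}\Big).$$
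As $m+\tau\le2\tau$, this again gives (2). ∎

### A.4 Proof of Theorem 4.4

Put $\mathbb P(I=2^j)=2^{10-j}\varepsilon\delta$ for $1\le j\le J$, and place the remaining mass at $1$. Then $\mu-1\le\mathbb EI-1\le\varepsilon/2$. By (1), the mean reward $\bar r$ at $s$ satisfies
$$|u-\bar r|\le\mu-1 \tag{10}$$
in every MRP.

**(a)** Average the rewards at the first $n:=\lceil2\varepsilon^{-2}\log(4/\delta)\rceil$ visits to $s$. By (10) and Hoeffding's inequality, the error exceeds $\varepsilon$ with probability at most $\delta/2$.

Let $T=2^{10}n$. One of the first $n$ loops is longer than $T$ with probability at most $2^{11}\varepsilon\delta n/T\le\delta/16$. The variable $n+\sum_{i\le n}(I_i-1)\mathbf 1[I_i\le T]$ has mean at most $2n\le T/2$ and variance at most $2^{11}\varepsilon\delta nT$. By Chebyshev's inequality, it exceeds $T$ with probability at most $8\varepsilon\delta\le\delta/4$. Thus $\mathbb P(S_n>T)\le\delta/2$.

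**(b)** Let the chain draw its loop length on leaving $s$, and then follow a deterministic path back. Give reward $0$ at $s$ and $1$ elsewhere, so that $u\le\varepsilon/2$.

Choose $j$ with $8\varepsilon T\le2^j<16\varepsilon T$. Then $8\le2^j<T/2\le H$. A loop of length $2^j$ has $G\ge2^{j-1}-1\ge2\varepsilon T$, while $\sum_iD_i\le T$ over completed loops. If such a loop is completed, the estimate is at least $2\varepsilon$.

Put $n':=\lceil T/8\rceil$ and $p:=\mathbb P(I=2^j)$, so that $8\delta\le n'p\le32\delta\le1/4$. For $i\le n'$, Markov's inequality gives $\mathbb P(S_{i-1}>T/2)\le1/2$. Sum over the index $i\le n'$ of the first loop of length $2^j$. The probability that this loop starts by time $T/2$, and is therefore completed, is at least $n'p(1-n'p-\frac12)\ge2\delta$. ∎

### A.5 Proof of Theorem 4.5

Write $\ell=\log(1/\delta)\ge1$.

**(a)** Put $\eta:=25\varepsilon$. We may assume $\eta\le1/96$. Let $\psi$, $\lambda$ and $c_t$ be as in A.2 for accuracy $\eta$. Put $n_0:=\lceil1/\psi\rceil$ and $g:=\lceil4\ell\rceil$.

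*Accuracy.* Let $V$ be $Y-uL$ or $L$. Both are sums over $t<L$ of terms bounded by $1$. Weighting the terms by $c_t$ splits $V$ into a part with second moment at most $\lambda^2\psi$ and a part bounded by $(L-\lambda)_+$. By (4), the mean of $n_0$ independent copies satisfies
$$\mathbb E|\bar V_{n_0}-\mathbb EV|\le\lambda\sqrt{\psi/n_0}+2\eta\mu\le3\eta\mu.$$
Averaging over the horizons shows that the same bound holds for $V=G-uD$ and $V=D$.

Sample means form a reverse martingale. By Doob's inequality, with probability at least $7/8$, both of these sample means stay within $48\eta\mu$ of their expectations for all $n\ge n_0$. On this event, the group's loop estimate has error at most $96\eta$ whenever it has at least $n_0$ loops. The groups are independent. By Hoeffding's inequality, more than half have this property except with probability $e^{-9g/32}\le\delta$.

*Time.* It remains to show that $gn_0$ loops finish within $60T$ steps. Theorem 4.2 gives $\Phi_\psi(T,1)\le4\delta$. By Remark 3.1,
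$$\mathbb P(S_n\ge T)\le4\delta e^{\psi n}\quad\text{for all }n. \tag{11}$$
Taking $n=n_0$ shows that one of the first $gn_0$ loops has length at least $T$ with probability at most $4e^2g\delta$.

Let $j:=\lceil\ell/(2\psi)\rceil$. Since $gn_0\le20j$, we can split these loops into at most $20$ blocks of at most $j$ loops. We now use the argument of the Hoffmann-Jørgensen inequality. Suppose a block has total length at least $3T$, while each of its loops is shorter than $T$. Its partial sums then first reach $T$ at a value below $2T$, and the remaining loops add at least $T$. By independence after this stopping time and by (11), this has probability at most $(4e\sqrt\delta)^2$. Altogether,
$$\mathbb P(S_{gn_0}\ge60T)\le4e^2g\delta+320e^2\delta=O(\delta\ell).$$

**(b)** Put $n:=\lceil2\varepsilon^{-2}\log(4/\delta)\rceil$ and $x:=\delta\varepsilon^2/600$, and take an integer $H\ge n/\delta$. Both MRPs consist of three deterministic cycles through $s$: a self-loop, a *medium* loop of length $H$, and a *trap* longer than $\max\{H,T,T'\}$. The reward is $1$ at the states of the medium loop other than $s$, and $0$ elsewhere. The cycles are entered with the following probabilities, and the self-loop takes the rest.

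| | medium loop | trap |
|---|---|---|
| MRP 0 | $\varepsilon/(4H)$ | $\varepsilon/(4H)$ |
| MRP 1 | $1/H$ | $x/H$ |

By (1), $u_0\le\varepsilon/4\le1/40$ and $u_1\ge(1-1/e-1/H)/3\ge1/5$. So $u_1-u_0>1/6$.

*Each law is easy when known.* For the law of MRP 0, $\mu-1\le\varepsilon/2$. The first $n$ loops are all self-loops except with probability $n\varepsilon/(2H)\le\delta/2$. By (10) and Hoeffding's inequality, averaging the first $n$ rewards has failure probability at most $\delta$ on every MRP with this law.

For the law of MRP 1, we have $\mu\le3$, and (4) gives $\psi(\varepsilon/12)\ge q:=\varepsilon^2/(288H)$. By Theorem 4.2,
$$\mathcal R_F(\varepsilon,3t,1)\le4\max\{\Phi_q(t,1),e^{-qt/3}\}.$$
Its proof in fact gives the sharper bound $2\Phi_q(t,1)+2e^{-qt/3}$. This does not depend on the length of the trap, provided that length exceeds $t$. As $t\to\infty$, it tends to $2x/(qH+x)<\delta$. We can therefore fix $T\ge n$, independently of $T'$, so that both laws satisfy $\mathcal R_F(\varepsilon,T,1)\le\delta$.

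*No estimator handles both.* A path of length $T'$ is determined by the sequence of loops up to the first trap. Suppose this sequence contains $j$ medium loops. Its probability under MRP 0, divided by its probability under MRP 1, is at least
$$(\varepsilon/4)^j\,\frac\varepsilon{4x}\ge\frac{(\varepsilon/4)^j}\delta.$$
This is at least $1$ for $j\le J:=\lfloor\ell/\log(4/\varepsilon)\rfloor$. No estimate is within $1/12$ of both values. So the two failure probabilities sum to at least the probability under MRP 1 that $j\le J$, which is
$$1-(1+x)^{-(J+1)}\ge\tfrac12(J+1)x.$$
Here we used $(J+1)x\le1$. One of the two failure probabilities is therefore at least $x\ell/(4\log(4/\varepsilon))$, as claimed. ∎
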